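# The size of the discontinuity set of the solution map to the extended homogeneous complementarity problem with the $R_0$-condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the $R_0$-condition, the solution map of the extended homogeneous complementarity problem is upper semi-continuous. We determine how large the set of right-hand sides at which it is discontinuous can be. For $n\ge2$ variables, every family of nonempty index sets and every Hölder class $C^{\kappa,\alpha}$ (away from the origin), we compute the largest Hausdorff dimension of this set and decide whether it can have positive measure. For $m$ disjoint index sets with $3\le m\le n$, continuity almost everywhere is guaranteed exactly when $\kappa+\alpha\ge1+(n-m)/2$, whereas Sard's theorem requires $1+n-m$. For merely continuous data there are three cases, distinguished by the minimal transversals of the index sets.

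**AMS subject classifications:** 90C33, 90C31, 28A78

**Key words:** extended complementarity problem, solution map, lower semi-continuity, $R_0$-condition, Hausdorff dimension, transversal

## 1. Introduction

The link between the $R_0$-condition and upper semi-continuity of solution maps has been studied for linear, homogeneous and tensor complementarity problems (see e.g. [5, 7, 8, 13]). De Schutter and De Moor [4] introduced the extended linear complementarity problem, in which complementarity is imposed on arbitrary index sets $\phi_1,\dots,\phi_m\subset\{1,\dots,p\}$. Hu [9] treated its homogeneous version in $n$ variables and proved that the $R_0$-condition makes the solution map upper semi-continuous at every right-hand side $b\in R^p$.

Several known results upgrade this to continuity at most right-hand sides. By Fort's theorem [6], the discontinuities in $b$ form a meager set. For semi-algebraic data this set has dimension at most $p-1$, by Daniilidis and Pang [3]; see [8, 14] for related generic properties of polynomial problems. For smooth data the usual tool is Sard's theorem, as in Saigal and Simon [15]. Take $m\le n$ disjoint index sets and data of smoothness $s>1$. The sharp forms of Sard's theorem, due to Bates [2] and Moreira [12], then give continuity almost everywhere when $s\ge1+n-m$, and the bound $p-1+(n-m+1)/s$ for the dimension of the exceptional set.

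The aim of this paper is to find exactly how far Hu's theorem can be improved in this direction. For $n\ge2$, all nonempty index sets and all $s>0$, we compute the maximal dimension of the discontinuity set (Theorem 1) and decide when this set must be null (Theorem 2). For $3\le m\le n$ disjoint sets, the maximal dimension is $p-2+(n-m+2)/s$, truncated to $[p-1,p]$. In general the answer also depends on how the index sets overlap: a configuration that we call a free pair produces the different exponent $p-s/(n-1)$ when $s<n-1$. Theorem 3 settles the case of continuous data, which is the setting of [9]. To our knowledge these results are new.

The upper bounds use degree arguments, Moreira's theorem and Yomdin's method of polynomial approximation [19]. The examples adapt the Cantor set constructions of Whitney [18] and Kaufman [10]. They also use Bedford–McMullen carpets [11] and, at one endpoint, the Hölder surjections of Badger and Palmer [1] and Shchepin [16].

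## 2. Extended complementarity problem

Fix $n\ge2$, $m\ge1$, nonempty sets $\phi_1,\dots,\phi_m\subset\{1,\dots,p\}$ and numbers $\rho_1,\dots,\rho_p>0$. Let $\mathcal H$ be the space of continuous maps $H:R^n\to R^p$ with $H_i(\lambda x)=\lambda^{\rho_i}H_i(x)$ for $\lambda>0$, normed by $\|H\|=\max_{\|x\|=1}\|H(x)\|$. We denote by $\Psi(H,b)$ the solution set of

$$EHCP(H,b)\qquad H(x)-b\in R^p_+,\qquad \prod_{i\in\phi_j}(H_i(x)-b_i)=0,\quad j=1,\dots,m.$$

Subvectors are written $H_J$ and $b_J$. We write $\dim$ for Hausdorff dimension, and "null" refers to Lebesgue measure.

**Definition 1.** *Write $s>0$ as $s=\kappa+\alpha$, with an integer $\kappa\ge0$ and $0<\alpha\le1$. A map has smoothness $s$ if it is locally of class $C^{\kappa,\alpha}$. Thus smoothness $1$ means locally Lipschitz. Let $\mathcal H_0$ consist of the $H\in\mathcal H$ that satisfy the $R_0$-condition $\Psi(H,0)=\{0\}$, and let $\mathcal H_0^s$ consist of the $H\in\mathcal H_0$ of smoothness $s$ on $R^n\setminus\{0\}$.*

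**Definition 2.** *A set-valued map is upper (resp. lower) semi-continuous at a point if every open set that contains (resp. meets) its value there also contains (resp. meets) its values at all nearby points. It is continuous if both properties hold. For $H\in\mathcal H_0$, set*

$$D(H)=\{b:\Psi(H,\cdot)\text{ is not continuous at }b\},$$

$$D^*(H)=\{b:\Psi\text{ is not continuous at }(H,b)\}.$$

**Definition 3.** *A transversal is a subset of $\{1,\dots,p\}$ that meets every $\phi_j$. It is minimal if no proper subset is a transversal. A free pair is a two-element minimal transversal $I$ such that, for some index $k\notin I$, the set $I\cup\{k\}$ contains no other minimal transversal.*

Thus $x\in\Psi(H,b)$ if and only if $H(x)\ge b$ and the *active set* $\{i:H_i(x)=b_i\}$ is a transversal.

**Definition 4.** *A solution $x\in\Psi(H,b)$ is stable if every neighborhood $U$ of $x$ has the following property: whenever a continuous $G:U\to R^p$ is uniformly close enough to $H-b$, there is $x'\in U$ such that $G(x')\ge0$ and $\{i:G_i(x')=0\}$ is a transversal. For given $H$, let $E_J$ be the set of $b$ that have an unstable solution with active set $J$.*

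**Remark 1.** In checking stability we always shrink $U$ so that the inactive components of $H-b$ have a positive lower bound on $U$. They can then be ignored. Convergence in $\mathcal H$ is uniform on bounded sets, so $\Psi$ is lower semi-continuous at $(H,b)$ if all solutions are stable. For $H\in\mathcal H_0$ it is upper semi-continuous at every $(H,b)$, by [9, Theorem 1]. Hence

$$D(H)\subset D^*(H)\subset\bigcup_{J\text{ transversal}}E_J.\tag{1}$$

**Definition 5.** *A subset of $R^p$ is thin if it is covered by countably many Lipschitz images of subsets of $R^{p-1}$.*

**Remark 2.** Thin sets have dimension at most $p-1$ and are preserved by diffeomorphisms. Suppose that a Lipschitz function $V$, defined on a union of lines parallel to $\xi\ne0$, satisfies $V(b+t\xi)=V(b)-t$. Then $\{V=0\}$ is thin, because it is the image of a subset of $\xi^\perp$ under $b\mapsto b+V(b)\xi$.

We use Brouwer's degree, the Poincaré–Miranda theorem, the identity $\dim(A\times R^k)=\dim A+k$, and the following results.

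**(M)** (Moreira [12].) Let $f$ map an open subset of $R^n$ to $R^j$ with smoothness $s>1$, and let $r<\min\{n,j\}$. The image of $\{\operatorname{rank}Df\le r\}$ has zero Hausdorff measure in dimension $r+(n-r)/s$.

**(Y)** ([19, Chapter 4].) A subset of a cube of side $r$ in $R^a$, defined by at most $N$ polynomial inequalities of degree at most $N$, has at most $C$ connected components. Any two points of a component are joined within it by a path of length at most $Cr$. Here $C=C(a,N)$.

**(C)** (McMullen [11].) Divide the unit square into $N$ equal columns and $q$ equal rows, where $2\le q\le N$, and select $\mu\ge1$ rectangles in each row. The self-affine set generated by this selection has dimension $1+\log\mu/\log N$.

**(B)** ([1, Corollary 1.2]; see also [16].) For integers $1\le a<c$ there is an $(a/c)$-Hölder map from $[0,1]^a$ onto $[0,1]^c$.

**(W)** (Whitney; see [17, Chapter VI].) An $\alpha$-Hölder map on a compact set $A\subset R^a$, with $0<\alpha\le1$, has an $\alpha$-Hölder extension to $R^a$ that is $C^\infty$ outside $A$.

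## 3. Main results

In this section we first bound the sets $E_J$, then construct examples, and finally combine the two.

Fix $H\in\mathcal H$ and index sets $L\subset J$ with $1\le|L|\le n$. A *chart* is a continuous map $\gamma:Y\times Z\to R^n$, where $Y\subset R^L$ and $Z\subset R^{n-|L|}$ are compact cubes, such that

$$H_L(\gamma(y,z))=y$$

and $F=H_{J\setminus L}\circ\gamma$ is Lipschitz in $y$, uniformly in $z$. A family of charts is *fine at $x$* if every neighborhood of $x$ contains the image of a member $\gamma$ with $x\in\gamma(\operatorname{int}Y\times Z)$. Using rational cubes, we obtain two countable families.

*Radial charts.* Let $L=\{i\}$, and let $u(z)$ be one of two stereographic parametrizations covering the unit sphere. On products of cubes where $yH_i(u(z))>0$, put

$$\gamma(y,z)=\Big(\frac{y}{H_i(u(z))}\Big)^{1/\rho_i}u(z),\qquad\text{so that}\qquad F_l(y,z)=\Big(\frac{y}{H_i(u(z))}\Big)^{\rho_l/\rho_i}H_l(u(z)).$$

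This family is fine wherever $H_i\ne0$. If $H$ has smoothness $s\le1$, then $F$ is $s$-Hölder.

*Smooth charts.* If $H$ has smoothness $s>1$, the inverse function theorem gives a family that is fine at every $x\ne0$ where $DH_L(x)$ has rank $|L|$. Its members are restrictions of diffeomorphisms, and $F$ has smoothness $s$.

Now let $I\subset J$ be a transversal with $|I\setminus L|\le1$, and put $K=J\setminus(I\cup L)$. Call $b$ *good* for a chart if $b_L\in Y$ and there is a path $z:[0,1]\to Z$ such that

- $F_i(b_L,z(t))>b_i$ for all $i\in K$ and all $t$;
- if $I\setminus L=\{k\}$, then $F_k(b_L,z(0))<b_k<F_k(b_L,z(1))$.

For $X\subset Y\times Z$, let $B(X)$ be the set of $b$ that are not good and satisfy $b_J=(y,F(y,z))$ for some $(y,z)\in X$.

**Proposition 1.** *(a) Let $x\in\Psi(H,b)$ have active set $J$, and let a family of charts be fine at $x$. If $b$ is good for every member whose image contains $x$, then $x$ is stable.*

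*(b) If $I\subset L$ or $K=\emptyset$, then $B(Y\times Z)$ is thin.*

**Proof.** (a) Given $U$, choose such a member with image in $U$ and $b_L\in\operatorname{int}Y$, and let $z(t)$ be the corresponding path. For small $\eta>0$, the strict inequalities above persist when $b_L$ is replaced by any $y$ with $\|y-b_L\|_\infty\le\eta$.

Let $G$ be close to $H-b$, and consider the functions $G_i(\gamma(y,z(t)))$. For $i\in L$ they have opposite signs on the faces $y_i=b_i\pm\eta$. For $i=k$ they have opposite signs on the faces $t=0,1$. For $i\in K$ they are positive. By the Poincaré–Miranda theorem, applied with $t=0$ fixed if $I\subset L$, those indexed by $I\cup L$ have a common zero. Since $I\cup L$ is a transversal, $x$ is stable.

(b) If $J=L$, the set is empty. If $I\subset L\ne J$, it lies in the zero set of

$$V(b)=\max_{z\in Z}\min_{i\in K}\,(F_i(b_L,z)-b_i).$$

If $I\setminus L=\{k\}$ and $K=\emptyset$, then for each of its points $b_k$ is the maximum or the minimum of $F_k(b_L,\cdot)$ on $Z$. Remark 2 applies in both cases. □

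The remaining case requires a count at two scales. In it we use the maximum norm.

**Proposition 2.** *Let $I\setminus L=\{k\}$, $K\ne\emptyset$ and $0<\delta\le\varepsilon\le1$. Let $\Lambda\ge1$ be a Lipschitz constant of $F$ in $y$. Suppose that for each $y_0\in Y$ the set*

$$\{z:(y,z)\in X\text{ for some }y\text{ with }\|y-y_0\|\le\delta\}\tag{2}$$

*is covered by at most $\Lambda/\delta$ path-connected sets $Z_\nu\subset Z$ with $\operatorname{diam}F(y_0,Z_\nu)\le\Lambda\varepsilon$. Then the projection of $B(X)$ to $R^J$ is covered by $C\varepsilon\delta^{-|J|}$ cubes of side $\delta$, where $C$ depends only on the chart and $\Lambda$.*

**Proof.** Fix $y_0$ in a $\delta$-net of $Y$ with $O(\delta^{-|L|})$ points. Consider the points

$$(y,t,v)=(y,F_k(y,z),F_K(y,z)),\qquad (y,z)\in X,\quad\|y-y_0\|\le\delta,$$

of the projection. For each of them choose $z$ and a set $Z_\nu\ni z$. Let $t_\nu^-$ and $t_\nu^+$ be the infimum and supremum of $F_k(y_0,\cdot)$ on $Z_\nu$. Call the point *inner* if $t_\nu^-+3\Lambda\delta<t<t_\nu^+-3\Lambda\delta$.

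For the other points belonging to $Z_\nu$, the number $t$ is within $3\Lambda\delta$ of $t_\nu^-$ or $t_\nu^+$, and $v$ lies in a set of diameter at most $3\Lambda\varepsilon$. Summing over $\nu$ and using $|K|\ge1$, we cover these points by

$$O\big(\delta^{-1}(\varepsilon/\delta)^{|K|}\big)=O\big(\varepsilon\delta^{-1-|K|}\big)$$

cubes.

Next, let $(y,t,v)$ and $(y',t',v')$ be inner points with $|t-t'|\le\delta$, the second belonging to $Z_\nu$. On $Z_\nu$, the function $F_k(y,\cdot)$ takes values below and above $t$, and $F_i(y,\cdot)\ge v_i'-3\Lambda\varepsilon$ for $i\in K$. Since $Z_\nu$ is path-connected and the first point is not good,

$$\min_{i\in K}(v'_i-v_i)\le3\Lambda\varepsilon.\tag{3}$$

The same holds with $v$ and $v'$ exchanged.

Fix $l\in K$. Confine $t$ and the differences $v_i-v_l$, $i\in K\setminus\{l\}$, to grid intervals of length $\delta$. There are $O(\delta^{-|K|})$ choices. For each choice, (3) confines $v_l$ to an interval of length $3\Lambda\varepsilon+\delta$. So the inner points also need only $O(\varepsilon\delta^{-1-|K|})$ cubes. Since $|J|=|L|+1+|K|$, summation over $y_0$ finishes the proof. □

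When several transversals are active together, a solution lost by one of them may be recovered by another. The next proposition exploits this.

**Proposition 3.** *Let $J$ be the disjoint union of nonempty sets $J_1,J_2$ such that $\{i,j\}$ is a transversal for all $i\in J_1$ and $j\in J_2$. Then $E_J$ is thin for every $H\in\mathcal H$.*

**Proof.** We may restrict $b$ to an open orthant with signs $\sigma_l$, and use there the coordinates $\beta_l=\rho_l^{-1}\log|b_l|$. On the set $O$ of unit vectors $u$ with $\sigma_lH_l(u)>0$ for all $l\in J$, put

$$\lambda_l(u)=\beta_l-\rho_l^{-1}\log|H_l(u)|,\qquad l\in J.$$

Then $H_l(e^\lambda u)-b_l=b_l(e^{\rho_l(\lambda-\lambda_l(u))}-1)$ has the sign of $\sigma_l(\lambda-\lambda_l(u))$.

Take countably many closed spherical caps $S\subset O$ whose interiors form a base of $O$. For each $S$ and each ordering $l_1,\dots,l_{|J|}$ of $J$, let

$$V(\beta)=\max_{u\in S}\ \min_{1\le r<|J|}\big(\lambda_{l_{r+1}}(u)-\lambda_{l_r}(u)\big).$$

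By Remark 2 with $\xi_{l_r}=-r$, the zero sets of all these functions have a thin union. Let $b$ lie outside it, and let $x=e^{\lambda^0}u^0$ be a solution with active set $J$. Then $\lambda_l(u^0)=\lambda^0$ for all $l\in J$. For $S\ni u^0$ we get $V(\beta)\ge0$, and hence $V(\beta)>0$. So every strict ordering of the $\lambda_l$ occurs in each such cap.

Given a neighborhood $U$ of $x$, choose $\eta>0$ and a cap $S\ni u^0$ such that $|\lambda_l-\lambda^0|<\eta$ on $S$, and $e^\lambda u\in U$ for $u\in S$ and $|\lambda-\lambda^0|\le\eta$. Fix $i\in J_1$ and $j\in J_2$. Order $J$ by listing first the other indices with $\sigma_l>0$, then $i,j$, and then the other indices with $\sigma_l<0$. Let $u(t)$ be a path in $S$ from a point with this ordering to a point with the ordering obtained by exchanging $i$ and $j$.

For $w\in R^J$ put $\pi(w)=(\min_{J_1}w_l,\min_{J_2}w_l)$. On the rectangle $[0,1]\times[\lambda^0-\eta,\lambda^0+\eta]$, consider

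$$(t,\lambda)\mapsto\pi\big(H_J(e^\lambda u(t))-b_J\big).\tag{4}$$

Deform the arguments of $\pi$ linearly, first to $\sigma_l(\lambda-\lambda_l(u(t)))$ and then to $\sigma_l(\lambda-\tilde\lambda_l(t))$, where

$$\tilde\lambda_l(t)=(1-t)\lambda_l(u(0))+t\lambda_l(u(1)).$$

A zero of $\pi$ needs two vanishing arguments. During the deformation none vanishes on $\lambda=\lambda^0\pm\eta$, and at most one vanishes at any point with $t\in\{0,1\}$. So the degree at $0$ is defined and unchanged.

Among the affine functions $\tilde\lambda_l$, only $\tilde\lambda_i$ and $\tilde\lambda_j$ cross. At the crossing all the other arguments are positive. The final map therefore has exactly one zero, near which it is affine and nonsingular. Thus (4) has degree $\pm1$. It follows that $\pi(G_J)$ has a zero in $U$ whenever $G$ is close to $H-b$. At that zero $G_J\ge0$ and $G$ vanishes on a transversal. Hence $x$ is stable. □

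**Proposition 4.** *Let $H\in\mathcal H$, let $J$ be a transversal, and let $d$ be the least size of a transversal contained in $J$. Wherever $s$ appears, assume that $H$ has smoothness $s$ on $R^n\setminus\{0\}$.*

*(a) If $d=1$, or if $d=2$ and there is no free pair, then $E_J$ is thin.*

*(b) If $d=2$, then $E_J$ is null. Under smoothness $s$, also $\dim E_J\le\max\{p-1,\ p-s/(n-1)\}$.*

*(c) If $|J|>n$, then $\dim E_J\le p-|J|+1+(n-1)/\min\{1,s\}$.*

*(d) If $3\le d\le n$, then $\dim E_J\le\max\{p-1,\ p-2+(n-d+2)/s\}$, and $E_J$ is null when $s\ge1+(n-d)/2$.*

**Proof.** Let $I\subset J$ be a transversal of size $d$, and fix $i\in I$. In (a), (b) and (d) we may discard the coordinate hyperplanes. A solution $x$ with active set $J$ then has $H_i(x)\ne0$, and in particular $x\neq 0$.

(a) If $d=1$, apply Proposition 1 to the radial charts with $L=I$.

If $d=2$, put $J_2=\{j\in J:\{i,j\}\text{ is a transversal}\}$ and $J_1=J\setminus J_2$. Then $i\in J_1$ and $J_2\ne\emptyset$. Let $j\in J_2$ and $k\in J_1\setminus\{i\}$. Since $\{i,j\}$ is not free, $\{i,j,k\}$ contains another minimal transversal. It is neither a singleton nor $\{i,k\}$, so it is $\{j,k\}$. Thus Proposition 3 applies.

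(b) For each chart used below, $B(X)$ is thin when Proposition 1(b) applies. We therefore consider only the situation of Proposition 2.

First take the radial charts with $L=\{i\}$ and $X=Y\times Z$. By Proposition 1(a), it suffices to bound the sets $B(X)$. Given $\varepsilon\in(0,1]$, divide $Z$ into $M$ cubes on which every $F(y_0,\cdot)$ oscillates by at most $\varepsilon$, and take $\delta=\min\{\varepsilon,1/M\}$. Proposition 2 shows that the projection of $B(X)$ has outer measure at most $C\varepsilon$. Hence $E_J$ is null.

For the dimension bound we may assume $s\le n-1$. It suffices to verify the hypothesis of Proposition 2, with fixed $\Lambda$, for

$$\delta=r^{n-1},\qquad\varepsilon=r^s,\qquad0<r<1.$$

Indeed, this gives $O(\delta^{-|J|+s/(n-1)})$ cubes. If $s\le1$, keep the radial charts and divide $Z$ into $O(r^{1-n})$ cubes of side at most $r$.

Let $s>1$. Euler's identity gives $\nabla H_i(x)\ne0$. Choose $L\subset J$ containing $i$ so that the gradients indexed by $L$ form a basis of the span of the active gradients at $x$. Then $|I\setminus L|\le1$, and in a smooth chart $x$ corresponds to a point of $X=\{\partial_zF=0\}$. So it suffices to bound these sets $B(X)$, for all choices of $L$. On the set (2) we have

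$$\|\partial_zF(y_0,z)\|\le C\delta^{\min\{1,s-1\}}\le Cr^{s-1}.$$

Divide $Z$ into $O(r^{1-n})$ cubes $Q$ of side at most $r$. On $Q$, a Taylor polynomial $P$ of $F(y_0,\cdot)$ of degree $\kappa$ approximates its values within $Cr^s$ and its first derivatives within $Cr^{s-1}$. The part of (2) in $Q$ therefore lies in

$$\{z\in Q:\text{all entries of }DP(z)\text{ have modulus at most }C'r^{s-1}\}.$$

By (Y), this set has boundedly many components, each is path-connected, and $P$ oscillates by $O(r^s)$ on each. The same oscillation bound holds for $F(y_0,\cdot)$, uniformly in $y_0$. These components serve as the sets $Z_\nu$.

(c) Put $\theta=\min\{1,s\}$. The image of the unit sphere under $H_J$ is covered by $O(\delta^{-(n-1)/\theta})$ sets of diameter $\delta$. By homogeneity, the image of a compact annulus is covered by $O(\delta^{-1-(n-1)/\theta})$ such sets. Since $E_J\subset H_J(R^n)\times R^{p-|J|}$, the bound follows.

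(d) There is nothing to prove for $s<1$. For $s\ge1$ and $|J|>n$, part (c) gives $\dim E_J\le p-1$. So let $|J|\le n$.

Suppose that $s>1$. If $\operatorname{rank}DH_J(x)\ge|J|-1$, choose $L\subset J$ indexing $|J|-1$ independent gradients. Then $|I\setminus L|\le1$, and either $I\subset L$ or $K=\emptyset$. By Proposition 1, unstable solutions of this kind occur only for a thin set of $b$. For the other solutions, (M) puts $b_J$ in a set of zero Hausdorff measure in dimension

$$|J|-2+(n-|J|+2)/s\le|J|-2+(n-d+2)/s.$$

Both assertions follow.

For $s=1$, only nullity in the case $d=|J|=n$ remains. By Rademacher's theorem and the area formula, for almost every $b_J$ the map $H_J$ has an invertible derivative at every preimage $x$. Its degree at $b_J$ on small balls around $x$ is then $\pm1$, so $x$ is stable. □

We turn to the examples. For $f:R^a\to R^c$, let $N(f)$ be the union of the sets $f(\Omega)\setminus\operatorname{int}f(\Omega)$ over all open $\Omega\subset(0,1)^a$. For $c=2$, let $N_+(f)$ consist of the points $\beta$ such that, for some such $\Omega$, the set $f(\Omega)$ contains $\beta$ but no point $(\beta_1,t)$ with $t>\beta_2$.

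**Proposition 5.** *Let $f:R^{n-1}\to R^{j-1}$ be continuous, and assume one of the following:*

*(a) there is a minimal transversal of size $j\ge2$, and $A=N(f)$;*

*(b) there is a free pair, $j=3$, and $A=N_+(f)$.*

*Then there is $H\in\mathcal H_0$ such that $D(H)$ contains the image of $(0,\infty)\times A\times(-\infty,0)^{p-j}$ under a diffeomorphism between open half-spaces. In particular, $\dim D(H)\ge\dim A+p-j+1$ if $A\ne\emptyset$. If $f$ has smoothness $s$, then $H\in\mathcal H_0^s$.*

**Proof.** Renumber so that $\{1,\dots,j\}$ contains exactly one minimal transversal $I$, with $I=\{1,\dots,j\}$ in (a) and $I=\{1,2\}$ in (b). After multiplication by a smooth cutoff equal to $1$ on the unit cube, $f$ has compact support. Put $H_i(x)=\|x\|^{\rho_i}$ for $i=1$ and for $i>j$. For $2\le i\le j$ put

$$H_i(x)=\begin{cases}\|x\|^{\rho_i}f_{i-1}(x_2/x_1,\dots,x_n/x_1),&x_1>0,\\0,&x_1\le0.\end{cases}$$

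Then $H\in\mathcal H$, and away from the origin $H$ is as smooth as $f$. For $b=0$ and $x\ne0$, the active set lies in $\{2,\dots,j\}$, which is not a transversal. So $H\in\mathcal H_0$.

For $\lambda>0$ and $b'<0$, take

$$b=(\lambda^{\rho_1},\lambda^{\rho_2}\beta_1,\dots,\lambda^{\rho_j}\beta_{j-1},b').$$

This formula defines the diffeomorphism. The active set of any solution lies in $\{1,\dots,j\}$, and so it contains $I$. The solutions with $x_1>0$ are therefore the points $\lambda(1,z)/\|(1,z)\|$, where $f(z)=\beta$ in (a), and $f_1(z)=\beta_1$, $f_2(z)\ge\beta_2$ in (b).

Let $\beta\in A$, with corresponding set $\Omega$. The open cone over $\{1\}\times\Omega$ contains a solution, but it contains none after suitable arbitrarily small changes of $\beta$. Hence $b\in D(H)$. □

Let $\mathcal W$ be a set of finite words that is closed under taking prefixes. A *branch* is an infinite word all of whose prefixes lie in $\mathcal W$. Attach a vector $v_w\in R^c$ to each nonempty $w\in\mathcal W$, and write $v_w=v'_w+v''_w$, where $v'_w$ is the projection of $v_w$ on the first axis. For a word or branch $w$, let $P_w$ be the sum of the vectors attached to its nonempty finite prefixes. Let $\Gamma$ be the union of $\{0\}$ and all the segments

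$$[P_w,\ P_w+v'_{wi}]\quad\text{and}\quad[P_w+v'_{wi},\ P_{wi}],\qquad wi\in\mathcal W,\tag{5}$$

where $i$ denotes a letter. For $c\ge2$ the set $\Gamma$ is null.

**Proposition 6.** *Let $\nu\ge2$ be an integer and $q>(2\nu)^s$. Suppose that the alphabet has at most $\nu^a$ letters and that $\|v_w\|\le Cq^{-|w|}$. Then there are a map $f:R^a\to R^c$ of smoothness $s$, supported in $(0,1)^a$, and open cubes $\Omega_w\subset(0,1)^a$, $w\in\mathcal W$, such that*

$$\{P_\omega\}\subset f(\Omega_w)\subset\Gamma\cup\{P_\omega\},$$

*where $\omega$ runs over the branches beginning with $w$.*

**Proof.** Start with $\Omega_\emptyset=(0,1)^a$. Cut $\Omega_w$ into $\nu^a$ equal cells and assign distinct cells to the words $wi\in\mathcal W$. Let $\Omega_{wi}$ be concentric with its cell and have half its side. Thus $\Omega_w$ has side $(2\nu)^{-|w|}$.

By rescaling two fixed smooth functions, choose $\chi'_w,\chi''_w:R^a\to[0,1]$, supported inside the cell of $w$, with $\chi''_w=1$ on $\overline\Omega_w$ and $\chi'_w=1$ on the support of $\chi''_w$. Put

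$$f=\sum_{k\ge1}g_k,\qquad g_k=\sum_{|w|=k}(\chi'_wv'_w+\chi''_wv''_w).$$

Different words of length $k$ have disjoint cells, so the derivatives of $g_k$ of order $l$ are $O(q^{-k}(2\nu)^{lk})$. By interpolation, $\|g_k\|_{C^{\kappa,\alpha}}=O(q^{-k}(2\nu)^{sk})$, which is summable.

Each branch $\omega$ determines a point lying in all its cubes, and $f=P_\omega$ there. Any other point of $\Omega_\emptyset$ lies in a last cube $\Omega_w$, and its value is $P_w$ or lies on one of the segments (5). □

**Proposition 7.** *Let $a\ge1$ and $c\ge2$ be integers, and let $s>0$.*

*(a) Some $f:R^a\to R^c$ of smoothness $s$ has $\dim N(f)\ge\min\{c,a/s\}$.*

*(b) If $s<a/c$ and $A\subset[0,1]^c$ is meager, then some $f:R^a\to R^c$ of smoothness $s$ has $A\subset N(f)$.*

*(c) If $a<c$, then for some $f:R^a\to R^c$ of smoothness $a/c$ the set $N(f)$ is not null.*

*(d) If $s<a$, then some $f:R^a\to R^2$ of smoothness $s$ has $\dim N_+(f)\ge2-s/a$. Also, some continuous $f:R^a\to R^2$ has $\dim N_+(f)=2$.*

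**Proof.** In (a) and (d) it suffices to approach the stated dimension by a sequence of maps supported in $(0,1)^a$. Indeed, rescale their domains into disjoint subcubes, multiply them by positive constants that make their $C^{\kappa,\alpha}$ norms summable, and add them. The set $N$ or $N_+$ of the sum contains a dilate of the corresponding set of each summand. The last assertion of (d) follows in the same way, with uniform norms and $s\to0$.

Below, $\nu$ is large and $q=\lfloor(2\nu)^s\rfloor+1$.

(a) Take as letters $M=\min\{\nu^a,q^c-1\}$ vectors from $\{0,\dots,q-1\}^c$. Allow all words, and put $v_w=q^{-|w|}\zeta$ if $w$ ends in $\zeta$. The points $P_\omega$ form a null self-similar set of dimension $\log M/\log q$. The map of Proposition 6 has a null image, so all these points lie in $N(f)$. As $\nu\to\infty$, the dimension tends to $\min\{c,a/s\}$.

(b) Cover $A$ by compact nowhere dense sets $A_1,A_2,\ldots\subset[0,1]^c$. Since $2q^c\le\nu^a$ for large $\nu$, we may use the letters $(\zeta,\eta)\in\{0,\dots,q-1\}^c\times\{0,1\}$, again with $v_w=q^{-|w|}\zeta$. Allow a word $w$ if all its bits $\eta$ vanish, or if its first nonzero bit has position $j$ and the cube $P_w+[0,q^{-|w|}]^c$ meets $A_j$. This set of words is closed under taking prefixes.

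Let $\beta\in A_j$. Its base-$q$ digits, with a single nonzero bit at position $j$, form a branch. For the prefix $w$ of length $j$, Proposition 6 gives

$$\beta\in f(\Omega_w)\subset A_j\cup\Gamma.$$

The union of a nowhere dense set and a null set has empty interior, so $\beta\in N(f)$.

(c) By (B), take an $(a/c)$-Hölder map $g$ from a closed cube inside $(0,1)^a$ onto $[0,1]^c$. Let $A\subset[0,1]^c$ be compact, nowhere dense and of positive measure. Extend the restriction of $g$ to $g^{-1}(A)$ by (W). The extension $f$ is smooth elsewhere and $a<c$, so its image is the union of $A$ and a null set. Hence $A\subset N(f)$.

(d) Let $M=q\lfloor\nu^a/q\rfloor$, which is at least $q$ for large $\nu$. Use all words in the letters $0,\dots,M-1$. If $w$ has length $k$ and ends in $i$, put

$$v_w=\big(2i(2M)^{-k},\ (i\bmod q)\,q^{-k}\big).$$

Proposition 6 applies. By (C), the points $P_\omega$ form a set of dimension

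$$1+\frac{\log(M/q)}{\log(2M)},$$

which tends to $2-s/a$. It remains to show that no point of $f(\Omega_\emptyset)$ lies vertically above any $P_\omega$.

Write $P_w=(t_w,h_w)$. The base-$2M$ digits of $t_\omega$ are at most $2M-2$. So $t_\omega$ belongs to $[t_w,t_w+(2M)^{-|w|})$ exactly when $\omega$ begins with $w$. In particular, $t_\omega$ determines $\omega$.

If the horizontal segment in (5) has a point with abscissa $t_\omega$, then $\omega$ begins with $w$, and the segment has height $h_w\le h_\omega$. If the vertical segment has abscissa $t_\omega$, then $\omega=wi00\ldots$, and the top of the segment is $P_\omega$. Hence every $P_\omega$ belongs to $N_+(f)$. □

For a minimal transversal $I$ of size $d$, define

$$\Delta_s(I)=\begin{cases}p-1,&d\le2\text{ and }I\text{ is not a free pair},\\[1mm] \max\Big\{p-1,\ p-\dfrac{s}{n-1}\Big\},&I\text{ is a free pair},\\[3mm] \max\Big\{p-1,\ p-2+\dfrac{n-d+2}{s}\Big\},&3\le d\le n,\\[3mm] p-d+1+\dfrac{n-1}{\min\{1,s\}},&d>n.\end{cases}$$

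**Theorem 1.** *Let $n\ge2$ and $s>0$. For any nonempty index sets $\phi_j$ and any degrees $\rho_i>0$,*

$$\max_{H\in\mathcal H_0^s}\dim D(H)=\max_{H\in\mathcal H_0^s}\dim D^*(H)=\min\Big\{p,\ \max_I\Delta_s(I)\Big\},$$

*where $I$ runs over the minimal transversals. Both maxima over $H$ are attained.*

**Proof.** The upper bound follows from (1) and Proposition 4. For the lower bound, fix a minimal transversal $I$ of size $d$. We find $H\in\mathcal H_0^s$ with $\dim D(H)\ge\min\{p,\Delta_s(I)\}$.

If $I=\{i\}$, take $H_l(x)=\|x\|^{\rho_l}$ for all $l$. When $b_i=0$ and the other $b_l$ are negative, the origin is a solution. When all $b_l$ are negative, there is none. So $\dim D(H)\ge p-1$.

If $2\le d\le n$, apply Proposition 5(a) to

$$(y,z)\mapsto(y,\|z-z^0\|^2),\qquad y\in R^{d-2},\quad z\in R^{n-d+1},$$

where $z^0$ is the center of the unit cube. Its set $N$ contains $(0,1)^{d-2}\times\{0\}$. This again gives dimension at least $p-1$.

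If $I$ is a free pair and $s<n-1$, Propositions 7(d) and 5(b) give $p-s/(n-1)$.

If $3\le d\le n$, take $f:R^{n-d+2}\to R^2$ from Proposition 7(a), and apply Proposition 5(a) to

$$(y,z)\mapsto(y,f(z)),\qquad y\in R^{d-3}.\tag{6}$$

Its set $N$ contains $(0,1)^{d-3}\times N(f)$. This gives $p-2+\min\{2,(n-d+2)/s\}$.

If $d>n$, apply Proposition 5(a) to a linear injection $R^{n-1}\to R^{d-1}$ when $s\ge1$, and to the map of Proposition 7(a) with $a=n-1$, $c=d-1$ when $s<1$. □

The dimension does not decide what happens at the critical smoothness. The next theorem does, and the two kinds of endpoint behave differently.

**Theorem 2.** *Let $n\ge2$ and $s>0$. The following statements are equivalent.*

*(i) For every $H\in\mathcal H_0^s$, the map $\Psi$ is continuous at $(H,b)$ for almost every $b$.*

*(ii) For every $H\in\mathcal H_0^s$, the map $\Psi(H,\cdot)$ is continuous almost everywhere.*

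*(iii) Every minimal transversal of size $d\ge3$ satisfies*

$$s\ge1+\frac{n-d}{2}\quad\text{if }d\le n,\qquad\qquad s>\frac{n-1}{d-1}\quad\text{if }d>n.$$

**Proof.** By (1) and Proposition 4, (iii) implies (i), and (i) implies (ii).

Suppose that (iii) fails for a minimal transversal of size $d$. If $d\le n$, then $s<(n-d+2)/2$. Take $f:R^{n-d+2}\to R^2$ from Proposition 7(b), with $A$ meager and of full measure in the square, and form the map (6). If $d>n$, take the map of Proposition 7(c) with $a=n-1$ and $c=d-1$. In both cases Proposition 5(a) gives $H\in\mathcal H_0^s$ for which $D(H)$ is not null. □

For the class $\mathcal H_0$ considered in [9], we obtain the following classification.

**Theorem 3.** *Let $n\ge2$.*

*(i) If all minimal transversals have at most two elements and there is no free pair, then $D^*(H)$ is thin for every $H\in\mathcal H_0$.*

*(ii) If all minimal transversals have at most two elements and there is a free pair, then $D^*(H)$ is null for every $H\in\mathcal H_0$, but $\dim D(H)=p$ for some $H\in\mathcal H_0$.*

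*(iii) If some minimal transversal has at least three elements, then for some $H\in\mathcal H_0$ the set $D(H)$ contains almost every point of a nonempty open set.*

**Proof.** The upper bounds follow from (1) and Proposition 4(a), (b). The example in (ii) comes from Propositions 7(d) and 5(b).

For (iii), let $d\ge3$ be the size of a minimal transversal. Use Proposition 7(b) with $a=n-1$, $c=d-1$, any $s<a/c$, and a meager set of full measure in $[0,1]^c$. Then apply Proposition 5(a). □

**Example 1.** Let $p=4$, $\phi_1=\{1,3\}$ and $\phi_2=\{2,4\}$. There is no free pair, so $D^*(H)$ is thin for every $H\in\mathcal H_0$. Now add $\phi_3=\{1,4\}$. The minimal transversals become $\{1,2\}$, $\{1,4\}$ and $\{3,4\}$, and the first is free, with $k=3$. For $s\le n-1$, the maximal dimension of $D(H)$ over $\mathcal H_0^s$ changes from $3$ to $4-s/(n-1)$. Thus the sizes of the minimal transversals alone do not determine the answer.

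**Example 2.** Let $n=7$, and take three disjoint index sets. Sard's theorem in its sharp form gives continuity almost everywhere for $C^{4,1}$ data. By Theorem 2, the class $C^{2,1}$ suffices, and no class $C^{2,\alpha}$ with $\alpha<1$ does. By Theorem 1, data of class $C^{5,1}$ already satisfy the semi-algebraic bound $\dim D^*(H)\le p-1$.

**Remark 3.** The examples in Proposition 5 use the freedom to choose every component of $H$, as the setting of [9] allows. No sharpness is claimed for subclasses in which some components of $H$ or $b$ are prescribed.
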